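# Subtract the Top Token: Do Attention Sensitivity Bounds Need Spectral Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much work does it take to show that sharp attention damps query and key updates? The main theorem of *LoRA in the Right Place* bounds the sensitivity of an attention layer to its four projections, using a spectral estimate for the softmax Jacobian. We prove it with the same constants and without that estimate. The derivatives of the attention weights sum to zero, so the most attended token can be subtracted from all tokens, and the triangle inequality then gives the damping. The same argument replaces the factor $2\|X\|_2^2$ by the squared diameter of the tokens, which is at most $4$ for unit-norm inputs. We also derive the accompanying high-probability ranking of the blocks and clarify which quantities it compares.

## 1 Introduction

Why does sharp attention barely respond to its query and key matrices? The question matters in parameter-efficient fine-tuning (PEFT), where methods such as LoRA (Hu et al., 2022) adapt only a few blocks. The BlockRank paper, *LoRA in the Right Place* (Anonymous, n.d.), answers it in its Theorem 3: the query and key sensitivities carry a factor that decays exponentially in the logit margin. We take this as its main theorem. Its Theorem 4 applies the bounds to random inputs.

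The existing proof factors the derivative into three linear maps: from weights to logits, from logits to attention, and from attention to output. It estimates each operator norm separately. The main step is a bound on the largest eigenvalue of the softmax Jacobian.

We estimate the output directly. Each attention weight changes at a rate controlled by its own size, and all weights except the largest are exponentially small in the margin. Once the origin is moved to the top token, the largest weight multiplies zero and needs no estimate. Two displayed inequalities, (A.1) and (A.2), carry out this argument.

Appendix A is the entire proof of the main theorem, and Appendix B deduces the result for random inputs. Appendices C and D resolve an ambiguity in the wording of the latter result. Neither is needed for the first two proofs.

## 2 Related Works

**Spectral Bounds for Softmax** For a probability vector $p$, the softmax Jacobian is $J=\operatorname{diag}(p)-pp^\top$. Anonymous (n.d.) bounds its norm by its trace. Nair (2025) uses absolute row sums, Yudin et al. (2025) prove refined interlacing inequalities, and Luo (2026) uses the variance interpretation of its quadratic form. Apart from the BlockRank paper, the closest statement is that of Yudin et al., who bound the query and key derivatives by weight norms times $\|X\|_2^3\max_i\|J_i\|_2/\sqrt d$. Sridhar & Johansen (2026, Corollary J.3) also show that saturation suppresses the query gradient.

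**Token-Level Estimates** Our ingredients are standard. Kim et al. (2021) and Castin et al. (2024) express input derivatives of attention through tokens centered at their attention-weighted mean. Coordinatewise differentiation followed by the triangle inequality is a familiar route to $\ell_\infty\to\ell_1$ bounds for softmax (e.g., Lee, 2026, Theorem A.1). Emadi (2026) computes that operator norm exactly, and Somasundaram et al. (2026) apply mass-transfer estimates to attention rows. The bound on the mass outside the top token appears, for example, in Rastegar (2026, Lemma 4.1). Our contribution is to combine these elementary estimates with centering at the top token, which recovers the BlockRank constants without any operator norm of softmax.

## 3 Block Sensitivity by Recentering

We first fix notation, then illustrate the argument and state the results.

### 3.1 Problem Formulation

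Let $X\in\mathbb R^{n\times d}$ have rows $x_1^\top,\dots,x_n^\top$, where $n\ge2$, and let $W_Q,W_K,W_V,W_O\in\mathbb R^{d\times d}$. With softmax acting on rows, put

$$
M=W_Q^\top W_K,\qquad S=\frac{XMX^\top}{\sqrt d},\qquad A=\operatorname{softmax}(S),\qquad F=AXW_VW_O .
$$

The *sensitivity* to block $b\in\{Q,K,V,O\}$ is

$$
\sigma_b=\sup_{\Delta\ne0}\frac{\|D_{W_b}F[\Delta]\|_F}{\|\Delta\|_F}.
$$

Let $\gamma_i\ge 0$ be the gap between the two largest entries of row $i$ of $S$, with ties giving zero. Set

$$
\gamma_{\min}=\min_i\gamma_i,\qquad \mu=\min\{(n-1)e^{-\gamma_{\min}},1\},\qquad \ell=\max_{j,k}\|x_j-x_k\|.
$$

Vector norms are Euclidean, and $e_j$ is a standard basis vector. We use the elementary product inequality

$$
\|BCD\|_F\le\|B\|_2\|C\|_F\|D\|_2. \tag{1}
$$

### 3.2 Sensitivity Bounds and Block Ranking

**TL;DR.** *A row of $AX$ moves at a rate of at most (mass outside the top token) × (token diameter)² × (rate of change of its effective query).*

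#### 3.2.1 A Toy Example

Give two tokens the logits $\langle w,x_1\rangle$ and $\langle w,x_2\rangle$, and let $q$ be the softmax weight of the second. Their weighted average is $x_1+q(x_2-x_1)$. If the query $w$ moves with velocity $u$, the average moves with velocity

$$
q(1-q)\,\langle u,x_2-x_1\rangle\,(x_2-x_1), \tag{2}
$$

whose norm is at most $q\ell^2\|u\|$. We never had to differentiate the weight of $x_1$. With more tokens, the total weight outside the top token takes the place of $q$.

#### 3.2.2 Full Attention Layers

**Theorem 1** (Sensitivity bounds; Theorem 3 of the BlockRank paper, strengthened). *For every $X$ and every block $b$, we have $\sigma_b\le U_b$, where*

$$
U_Q=\frac{2\mu}{\sqrt d}\|W_O\|_2\|W_V\|_2\|W_K\|_2\|X\|_2^3,\qquad U_V=\|W_O\|_2\|A\|_2\|X\|_2,
$$

$$
U_K=\frac{2\mu}{\sqrt d}\|W_O\|_2\|W_V\|_2\|W_Q\|_2\|X\|_2^3,\qquad U_O=\|W_V\|_2\|A\|_2\|X\|_2 .
$$

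*The query and key bounds remain true with $\ell^2\|X\|_2$ in place of $2\|X\|_2^3$.*

The first assertion is the original theorem, without its unit-norm hypothesis. The second is what our proof produces, and it implies the first because $\ell^2\le2\|X\|_2^2$. For unit-norm rows, $\ell^2\le4$, whereas $2\|X\|_2^2$ can reach $2n$.

The diameter bound is asymptotically sharp on two unbalanced clusters, a type of input also used by Castin et al. (2024). Take $x_1=e_1$, $x_2=\dots=x_n=e_2$, $W_K=W_V=W_O=I$, and $W_Q^\top=\gamma\sqrt d\,(e_1+e_2)e_1^\top$ with $\gamma\ge\log(n-1)$. Every row gives total weight $q=\mu/(1+\mu)$ to $e_2$. Applying (2) with $\Delta^\top=e_2(e_2-e_1)^\top/\sqrt2$ gives

$$
\sigma_Q\ge\frac1{(1+\mu)^2}\cdot\frac{2\mu\sqrt{n-1}}{\sqrt d}.
$$

The second factor is exactly the diameter bound, and the first tends to $1$ as $\gamma\to\infty$. Here $U_Q$ is $n-1$ times the diameter bound.

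For random inputs, the four bounds are ordered as follows.

**Theorem 2** (Block ranking; Theorem 4 of the BlockRank paper). *Let $d\ge2$, and draw $x_1,\dots,x_n$ independently and uniformly from the unit sphere. Suppose the four weight matrices have spectral norms in $[c,\tau c]$, and*

$$
\lambda_{\min}\big((M+M^\top)/2\big)\ge\alpha c^2,\qquad \|M\|_2\le\beta c^2,
$$

*where $c>0$, $\tau,\beta\ge1$ and $\alpha\in(0,1]$. For $\delta\in(0,1/2)$ and $\eta\in(0,1)$, define*

$$
t=\sqrt{\frac2{d-1}\log\frac{2n(n-1)}\delta},\quad \chi^2=1+(n-1)t,\quad a=\frac{\alpha-\beta t}{\sqrt d},\quad K=\frac{\eta a\sqrt d}{2(n-1)\tau^2\chi^2}.
$$

*Assume that $a>0$ and*

$$
ac^2\ge\max\{\log(2(n-1)),\,-W_{-1}(-K)\}. \tag{3}
$$

*Then, with probability at least $1-\delta$,*

$$
\max\{U_Q,U_K\}\le\eta\min\{U_V,U_O\}.
$$

Here $W_{-1}$ is the lower branch of the Lambert function, so $-W_{-1}(-K)$ is the solution $y\ge1$ of $ye^{-y}=K$. As in the original, (3) presupposes $K\le1/e$.

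#### 3.2.3 Bounds vs. Sensitivities: Which Are Ranked?

The original Theorem 4 refers to a "lower bound" for the value and output sensitivities. Its proof, however, divides by the upper bounds $U_V$ and $U_O$, and Theorem 2 states that comparison. Comparing upper bounds does not by itself rank the sensitivities. The ranking nevertheless holds, at the same threshold, once there are three tokens.

**Proposition 3** (Ranking the sensitivities). *If $n\ge3$ and the hypotheses of Theorem 2 hold, then with probability at least $1-\delta$,*

$$
\max\{\sigma_Q,\sigma_K\}\le\eta\min\{\sigma_V,\sigma_O\}.
$$

Appendix D shows that this can fail for $n=2$. It also shows that the literal reading, which compares $U_Q$ with a valid lower bound on $\sigma_O$, fails for every $n\ge2$.

### 3.3 Comparison with Conventional Proofs

The original proof is already short. The shortest alternative we know combines the derivative bounds of Yudin et al. (2025) with the row-sum estimate of Nair (2025). Both proofs, like ours, use the quotient rule, inequality (1), and the bound $\mu$ on the mass outside the top token. The table lists what each needs in addition.

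| Step | Original proof | Row-sum proof | Appendix A |
|---|---|---|---|
| Structure used | $J$ is positive semidefinite | $J$ is symmetric | The weights sum to one |
| Main estimate | Spectral norm at most trace | Gershgorin's theorem or norm interpolation | Triangle inequality |
| Conversion to tail mass | $1-\lVert p\rVert^2\le2(1-p_{\max})$ | $p_j(1-p_j)\le1-p_{\max}$ for all $j$ | None |
| Assembly | Block-diagonal operator and three operator norms | Block-diagonal operator and three operator norms | Sum over rows |
| Dependence on $X$ | $2\lVert X\rVert_2^3$ | $2\lVert X\rVert_2^3$ | $\ell^2\lVert X\rVert_2$ |

A variance proof also contains a spectral step, since it must pass from a quadratic form to an operator norm. Recentering avoids that step and gives the stronger bound in the last row.

Our deduction of Theorem 2 follows the original one, without its case distinction. The substantive simplification lies in Theorem 1, on which the ranking rests.

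## 4 Conclusion

The BlockRank sensitivity bounds follow from subtracting the most attended token and applying the triangle inequality. The argument retains every original constant and needs no eigenvalue estimate. It also shows that two of the three factors of $\|X\|_2$ in the query and key bounds can be replaced by the token diameter.

## References

Anonymous. LoRA in the right place: Which block to tune in parameter-efficient fine-tuning? Manuscript under double-blind review, n.d.

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

Valérie Castin, Pierre Ablin, and Gabriel Peyré. How smooth is attention? In *International Conference on Machine Learning*, 2024.

Seyed Morteza Emadi. Exact attention sensitivity and the geometry of transformer stability. *arXiv:2602.18849*, 2026.

Edward J. Hu et al. LoRA: Low-rank adaptation of large language models. In *International Conference on Learning Representations*, 2022.

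Hyunjik Kim, George Papamakarios, and Andriy Mnih. The Lipschitz constant of self-attention. In *International Conference on Machine Learning*, 2021.

Wonsuk Lee. Compressible softmax-attended language under incompressible attention. *arXiv:2604.04384*, 2026.

Róisín Luo. Principles of Lipschitz continuity in neural networks. *arXiv:2602.04078*, 2026.

Pravin Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. *arXiv:2510.23012*, 2025.

Reza Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. *arXiv:2605.02124*, 2026.

Aditya Somasundaram, Charles Guille-Escuret, Alexander Moreno, Zhengzhong Liu, and Eric Xing. Taming softmax at the limits of Muon: A unified approach through Hilbert geometry. *arXiv:2610.17588*, 2026.

Anupama Sridhar and Alexander Johansen. Echo: KV-cache-free associative recall with spectral Koopman operators. *arXiv:2605.06997*, 2026.

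Nikolay Yudin, Sergei Kudriashov, Alexander Gaponov, and Maxim Rakhuba. Pay attention to attention distribution: A new local Lipschitz bound for transformers. *arXiv:2507.07814*, 2025.

## 5 Appendix

### A Proof for Theorem 1

*Proof.* The derivatives of $F$ with respect to $W_V$ and $W_O$ in direction $\Delta$ are $AX\Delta W_O$ and $AXW_V\Delta$. Their bounds follow from (1).

Now move $W_Q$ or $W_K$ in direction $\Delta$, and denote derivatives by dots. Then $\dot M=\Delta^\top W_K$ or $\dot M=W_Q^\top\Delta$, respectively.

Fix $i$. Let $p$ be row $i$ of $A$, let $m$ index a largest entry of $p$, and put $u=\dot M^\top x_i/\sqrt d$, so that $\dot S_{ij}=\langle u,x_j\rangle$. The quotient rule gives

$$
|\dot p_j|=p_j\Big|\sum_kp_k\langle u,x_j-x_k\rangle\Big|\le p_j\,\ell\,\|u\|. \tag{A.1}
$$

Since $\sum_j\dot p_j=0$, we may subtract $x_m$ from every token:

$$
\Big\|\sum_j\dot p_jx_j\Big\|=\Big\|\sum_{j\ne m}\dot p_j(x_j-x_m)\Big\|\le\ell^2\|u\|\sum_{j\ne m}p_j\le\mu\,\ell^2\|u\|. \tag{A.2}
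$$

The last step holds because the sum is at most $1$ and each of its terms satisfies $p_j=p_me^{S_{ij}-S_{im}}\le e^{-\gamma_{\min}}$.

The vector on the left of (A.2) is row $i$ of $\dot AX$, and $u$ is row $i$ of $X\dot M/\sqrt d$. Summing squares over $i$ and applying (1) to $\dot F=\dot AXW_VW_O$ gives

$$
\|\dot F\|_F\le\frac{\mu\,\ell^2}{\sqrt d}\,\|X\|_2\|\dot M\|_F\|W_V\|_2\|W_O\|_2 .
$$

Here $\|\dot M\|_F$ is at most $\|W_K\|_2\|\Delta\|_F$ or $\|W_Q\|_2\|\Delta\|_F$, respectively, which proves the diameter bounds. The original bounds follow because $\|x_j-x_k\|=\|X^\top(e_j-e_k)\|\le\sqrt2\,\|X\|_2$. ∎

### B Proof for Theorem 2

*Proof.* We use the classical spherical cap bound (see Ball, 1997),

$$
\Pr(|\langle x_i,x_j\rangle|>t)\le2e^{-dt^2/2}\qquad(i\ne j).
$$

For completeness, here is a standard derivation. The inner product has the law of a coordinate $\xi$ of a uniform unit vector. If $R$ is the length of an independent standard Gaussian vector in $\mathbb R^d$, then $R\xi$ is standard normal. Jensen's inequality gives $\mathbb ER^{2k}\ge d^k$, and the odd moments of $\xi$ vanish. Comparing power series yields $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(2d)}$. Markov's inequality with $\lambda=dt$, applied to both signs, gives the bound.

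By a union bound, all distinct tokens satisfy $|\langle x_i,x_j\rangle|\le t$ outside an event of probability at most $n(n-1)e^{-dt^2/2}\le\delta$. Assume these inequalities hold, and write $y=ac^2$. Then

$$
S_{ii}-S_{ij}\ge\frac{(\alpha-\beta t)c^2}{\sqrt d}=y\qquad(i\neq j) \tag{B.1}
$$

would follow from $|x_i^\top Mx_j|\le\beta c^2t$. Near-orthogonality of the tokens alone does not give this inequality for a general $M$, a point overlooked in the original proof. We therefore impose it as a second event. Conditional on $x_i$, the variable $x_i^\top Mx_j$ has the law of $\|M^\top x_i\|\,\xi$. Only its upper tail matters for (B.1), and

$$
\Pr\big(x_i^\top Mx_j>\beta c^2t\big)\le e^{-dt^2/2}.
$$

There are $n(n-1)$ ordered pairs, so the two events together fail with probability at most $2n(n-1)e^{-dt^2/2}\le\delta$. We work on their intersection.

Since $x_i^\top Mx_i\ge\alpha c^2$, inequality (B.1) now holds, and hence $\gamma_{\min}\ge y$. Moreover, for every $z\in\mathbb R^n$,

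$$
\|X^\top z\|^2\le\|z\|^2+t\sum_{i\ne j}|z_iz_j|\le\chi^2\|z\|^2, \tag{B.2}
$$

so $\|X\|_2\le\chi$. Finally, $\|A\|_2\ge1$ because $A$ fixes the all-ones vector. Cancelling common factors in each of the four ratios gives

$$
\frac{\max\{U_Q,U_K\}}{\min\{U_V,U_O\}}\le\frac{2(n-1)e^{-y}\tau^2c^2\chi^2}{\sqrt d}=\eta\,\frac{ye^{-y}}K\le\eta . \tag{B.3}
$$

The last inequality follows from (3), since $ye^{-y}$ decreases on $[1,\infty)$. ∎

### C Proof for Proposition 3

*Proof.* Work on the intersection of the two events in Appendix B. Put $\varepsilon=e^{-y}$ and $\rho=(n-1)\varepsilon$. Since $y\ge1$ and

$$
ye^{-y}\le K\le\frac1{2(n-1)}\le\frac14<2e^{-2},
$$

we have $y>2$ and $\rho\le1/(2y)\le1/4$.

**(1) Value and output.** Let $E$ have zero diagonal and off-diagonal entries $E_{ij}=e^{S_{ij}-S_{ii}}$, which are at most $\varepsilon$ by (B.1). Its row and column sums are at most $\rho$, so $\|E\|_2\le\rho$. Also $A=\operatorname{diag}(A_{ii})(I+E)$, with $A_{ii}\ge1/(1+\rho)$. Thus $\|z\|\le\kappa\|Az\|$ for all $z$, where $\kappa=(1+\rho)/(1-\rho)$.

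Rank-one perturbations attain equality in (1), so $\sigma_V=\|AX\|_2\|W_O\|_2$ and $\sigma_O=\|AXW_V\|_2$. It follows that

$$
\|XW_VW_O\|_2\le\kappa\tau c\,\min\{\sigma_V,\sigma_O\}. \tag{C.1}
$$

**(2) Query and key.** Let $p$ and $v$ be row $i$ of $A$ and of $\dot S$. For $k\ne i$, the inequality $p_k/p_i\le\varepsilon\le1$ gives

$$
p_ip_k\le\frac{p_ip_k}{(p_i+p_k)^2}\le\theta:=\frac{\varepsilon}{(1+\varepsilon)^2}.
$$

Since $p_i$ is the largest weight, $p_jp_k\le\theta$ for all $j\ne k$. For any $w\in\mathbb R^n$, the quotient rule and Cauchy–Schwarz give

$$
\langle w,\dot p\rangle=\sum_{j<k}p_jp_k(w_j-w_k)(v_j-v_k)\le n\theta\|w\|\|v\|,
$$

where we used $\sum_{j<k}(v_j-v_k)^2\le n\|v\|^2$ and likewise for $w$. Hence $\|\dot A\|_F\le n\theta\|\dot S\|_F$. A unit query or key perturbation has $\|\dot S\|_F\le\tau c\chi^2/\sqrt d$. With (C.1), this yields

$$
\max\{\sigma_Q,\sigma_K\}\le n\theta\kappa\,\frac{\tau^2c^2\chi^2}{\sqrt d}\,\min\{\sigma_V,\sigma_O\}.
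$$

**(3) The constant.** By (B.3), it suffices to show $n\theta\kappa\le2\rho$. Put $h=1/(n-1)\le1/2$. The function $(1+h)/(1+2h\rho)$ increases with $h$, so

$$
\frac{n\theta\kappa}{\rho}=\frac{(1+h)\kappa}{(1+h\rho)^2}\le\frac{(1+h)\kappa}{1+2h\rho}\le\frac{3\kappa}{2(1+\rho)}=\frac3{2(1-\rho)}\le2 .
$$

∎

### D Counterexamples to Stronger Readings

Fix $n$ and $\delta$. Take

$$
W_Q=W_K=W_O=cI,\qquad W_V=ce_1e_1^\top,\qquad \alpha=\beta=\tau=1,\qquad \eta=\tfrac12 .
$$

Let $d\to\infty$, with $c$ chosen to give equality in (3). The hypotheses of Theorem 2 hold for all large $d$. We have $XX^\top\to I$ in probability and $c^2/\sqrt d\to y_*$, where $y_*>1$ solves $y_*e^{-y_*}=1/(4(n-1))$. Consequently $\gamma_{\min}\to y_*$ in probability.

**(1) Upper bound against a valid lower bound.** In probability, $U_Q/U_O\to1/2$. On the other hand, $\sigma_O/U_O\le\|Xe_1\|\to0$, since $\mathbb E\|Xe_1\|^2=n/d$. Thus $U_Q/\sigma_O\to\infty$ in probability. With probability tending to one, $U_Q$ therefore exceeds every valid lower bound on $\sigma_O$.

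**(2) Sensitivities for two tokens.** Let $n=2$, and put

$$
r=e^{-\gamma_{\min}},\qquad \lambda=\frac{1-r}{1+r},\qquad u_\pm=\frac{(1,\pm1)^\top}{\sqrt2},\qquad z_\pm=\langle u_\pm,Xe_1\rangle .
$$

Then $Au_+=u_+$, $Au_-=\lambda u_-$, and $\dot A=2r(1+r)^{-2}\dot S\,u_-u_-^\top$. Therefore

$$
\sigma_O=c\sqrt{z_+^2+\lambda^2z_-^2},\qquad \sigma_Q=\frac{c^3}{\sqrt d}\,\frac{2r}{(1+r)^2}\,|z_-|\,\|X\|_2\|X^\top u_-\|.
$$

The pair $\sqrt d\,(z_+,z_-)$ converges in distribution to independent standard normals $(g_+,g_-)$. Let $r_*$ and $\lambda_*$ be the limits of $r$ and $\lambda$. Since $2y_*r_*=\eta$, the ratio $\sigma_Q/\sigma_O$ converges in distribution to

$$
\frac{\eta}{1-r_*^2}\left(1+\frac{g_+^2}{\lambda_*^2g_-^2}\right)^{-1/2}.
$$

This exceeds $\eta$ with a positive probability that does not depend on $\delta$. For any smaller $\delta$ and all large $d$, the conclusion of Proposition 3 fails when $n=2$.
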